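# Timeouts Need No Runtime Model: A Sharp Factor Two for Censored Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

An interrupted verification can be corrected without bias, but the best interruption schedule depends on the joint law of future runtimes and outcomes. We ask how much that law is worth to a verifier that knows only the current probability of success and one global scale. The answer is a factor of two. A closed-form timeout rule is within this factor of the best finite-batch cost–moment criterion under every trace law. The comparison includes arbitrary unbiased corrections, use of partial traces, and adaptive interleaving of the batch. No fixed number of fully observed pilot records improves the worst-case constant. When work, measured in units of residual variance, spans a range $\rho$, we determine the optimal ratio exactly. It is approximately $1.40$ at $\rho=51$, and its distance from two is asymptotic to $8\pi^2/\log^2\rho$. The guarantee degrades continuously with average forecast error. In contrast, knowing the runtime law without the success probabilities gives no constant ratio.

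## 1 Introduction

A verifier deciding whether to continue a program faces two unknowns. It does not know whether the program will pass, and it does not know how long finding out will take. Randomized timeouts keep the policy gradient unbiased regardless of both. Their efficiency appears to depend on both.

*Timeout Is Not a Negative Label* (Anonymous, 2027), called the source paper below, measures efficiency by $\Phi_n=C[M+(n-1)\|\gamma\|^2]$. Here $C$ is expected charge, $M$ and $\gamma$ are the second moment and mean of the corrected gradient, and $n$ is the batch size. That paper learns one survival probability per stratum and checkpoint, and shows that unbiased feedback for this task needs three records. Its schedules do not react to partial output. Its convexity argument also fails once a reward model is added, so its model-assisted baseline uses a fixed schedule.

We ask how much of this allocation needs to be learned. Let $m_k$ be the probability of success given the trace so far, $\psi$ the policy score, and $w_k$ the charge for the next step. Consider the survival probabilities

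$$
s_k=\Big(1+\theta\sum_{j=1}^k\frac{w_j}{\|\psi\|^2m_j(1-m_j)}\Big)^{-1/2},
$$

where $\theta$ is an explicit scalar. This rule has no model of when the program will finish or when its uncertainty will resolve. We show that it is within a factor two of every unbiased procedure that knows both. We then determine the best possible ratio on every bounded range, with a matching lower bound.

Earlier optimal truncation rules use the entire cost and variance profile (Rhee & Glynn, 2015; Kahalé, 2019). An explicit rule that needs no variance profile loses a logarithmic factor (Kahalé, 2020). The idea of accumulating reciprocals of a supermartingale comes from the stopping problem of Ma & Tzamos (2023). The contribution here is its use for unbiased truncation, the comparison with all batch procedures, and the exact ratios.

## 2 Traces, schedules, and faithful updates

A record is revealed in steps $0,\dots,K$. Step $0$ generates a prompt and a program, and later steps verify it. Let $\mathcal F_k$ be the information available before step $k$. The field $\mathcal F_0$ is trivial, and $\mathcal F_{K+1}$ contains the complete trace. Intermediate fields may contain arbitrary partial output.

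Step $k$ has a bounded, $\mathcal F_k$-measurable charge $w_k\ge0$. We take $w_0=c_0>0$, and $w_k=0$ after the endpoint. For a fuel-metered verifier, $w_k$ is one unit while the program runs.

The target is $Z=\psi(R-\beta)$. The reference reward $R\in\{0,1\}$ is revealed at the endpoint, and the score $\psi$ and baseline $\beta$ are $\mathcal F_1$-measurable. Assume $0<\mathbb E\|Z\|^2<\infty$ and write $\gamma=\mathbb EZ$. Throughout, $0/0=0$.

A *schedule* is an adapted sequence $1=s_0\ge s_1\ge\dots\ge s_K\ge0$. For an independent uniform $U$, step $k$ is executed when $I_k=\mathbf 1\{U\le s_k\}$ equals one. Given adapted imputations $\widehat\mu_k$ that equal $Z$ after the endpoint, define

$$
g=\widehat\mu_1+\sum_{k=1}^K\frac{I_k}{s_k}(\widehat\mu_{k+1}-\widehat\mu_k).\tag{1}
$$

For positive schedules, $\mathbb E[g\mid\mathcal F_{K+1}]=Z$, whatever the imputations. Imputing zero until the endpoint gives the source paper's estimator.

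Our comparators are more general. A *procedure* generates $n$ independent records, executes their steps in any randomized adaptive interleaving, and returns a vector $G$ computed from its observations. It is *faithful* if

$$
\mathbb E[G\mid\text{all }n\text{ complete traces}]=\frac1n\sum_{i=1}^nZ_i .
$$

Its criterion is

$$
\Phi=\mathbb E[\text{total charge}]\cdot\mathbb E\|G\|^2.\tag{2}
$$

For an average of independent copies of (1), this is $\Phi_n$. For an $\mathcal L$-smooth objective with gradient $\gamma$, the optimized quadratic improvement bound per unit charge is $\|\gamma\|^4/(2\mathcal L\Phi)$, as in the source paper's Theorem 2. Let $\Phi^*$ be the infimum of (2) over faithful procedures, which may depend on the trace law.

**Assumption 1** (Residual process). The sequence $v_0,\dots,v_{K+1}$ is a nonnegative supermartingale with $v_0>0$ and $v_{K+1}=0$.

For such a process, put

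$$
d_k=v_k-\mathbb E[v_{k+1}\mid\mathcal F_k],\qquad
C(s)=\mathbb E\sum_{k=0}^Kw_ks_k,\qquad
V(s)=\mathbb E\sum_{k=0}^K\frac{d_k}{s_k}.
$$

Our main instance uses $m_k=\Pr(R=1\mid\mathcal F_k)$ and $\mu_k=\mathbb E[Z\mid\mathcal F_k]$:

$$
v_0=\mathbb E\|Z\|^2+(n-1)\|\gamma\|^2,\qquad
v_k=\mathbb E[\|Z-\mu_k\|^2\mid\mathcal F_k]=\|\psi\|^2m_k(1-m_k)\quad(k\ge1).\tag{3}
$$

With $\widehat\mu_k=\mu_k$, the averaged estimator has $\Phi=C(s)V(s)$. Appendix A.1 verifies this identity. Statements involving $\Phi^*$ use (3).

## 3 What must an allocator know?

Define the *clock* and its associated value by

$$
A_k=\sum_{j=0}^k\frac{w_j\mathbf 1\{v_j>0\}}{v_j},\qquad
\Gamma=\mathbb E\sum_{k=0}^Kd_k\sqrt{A_k}.
$$

The clock is computable along the executed prefix. The value $\Gamma$ depends on the whole law and is used only in the analysis.

**Theorem 1** (Square-root rule). *Under Assumption 1, every schedule satisfies $C(s)V(s)\ge\Gamma^2$. The schedule*

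$$
s_k^\circ=\sqrt{A_0/A_k}\;\mathbf 1\{v_k>0\}\tag{4}
$$

*satisfies $C(s^\circ)V(s^\circ)\le2\Gamma^2-\sqrt{c_0v_0}\,\Gamma$.*

The proof weights each step by the variance $d_k$ that it resolves. Under these weights, an arbitrary trace behaves like a job of constant signal and unknown duration $A_k$. The factor two comes from $\int_0^A t^{-1/2}dt=2\sqrt A$. Rule (4) is the rule in the introduction, with $\theta=v_0/c_0$.

**Proposition 2** (Reduction from batch procedures). *Every faithful procedure induces schedules $s_1,\dots,s_n$, one for each record, such that*

$$
\mathbb E[\text{total charge}]=\sum_iC(s_i),\qquad n^2\,\mathbb E\|G\|^2\ge\sum_iV(s_i).
$$

*Here $s_{ik}$ is the probability of executing step $k$ of record $i$, given that record's trace.*

Thus coupled cutoffs, preemption, and nonlinear corrections cannot improve on the best single-record schedule. Cauchy–Schwarz and Theorem 1 give $\Phi^*\ge\Gamma^2$, and hence the main comparison.

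**Corollary 3** (Factor two). *For every trace law and every batch size, Algorithm 1 is faithful and has $\Phi\le2\Phi^*$.*

**Algorithm 1** Verification from current success probabilities

1. Generate a program. Draw $U$ uniformly and set $A\leftarrow A_0=c_0/v_0$ and $g\leftarrow\psi(m_1-\beta)$.
2. For $k=1,\dots,K$:
   - Compute $v_k=\|\psi\|^2m_k(1-m_k)$, and stop if it is zero.
   - Set $A\leftarrow A+w_k/v_k$ and $s\leftarrow\sqrt{A_0/A}$. Stop if $U>s$.
   - Execute step $k$ and set $g\leftarrow g+\psi(m_{k+1}-m_k)/s$.
3. Average $g$ over $n$ independent records.

The batch size enters the schedule only through $v_0$. Taking $v_0=\mathbb E\|Z-\gamma\|^2$ in Theorem 1 also covers the exact variance–cost product. No convexity is needed.

### 3.1 Endpoint weighting and side information

Theorem 1 also applies to the source paper's own estimator. Let $h$ be the stratum and $j$ the endpoint interval. For $k\ge1$, take $\mathcal F_k=\sigma(h,\min\{j,k\})$, let $w_k$ be the conditional mean interval work, and set

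$$
v_k=\mathbb E[\|Z\|^2\mathbf 1\{j\ge k\}\mid\mathcal F_k].
$$

With $v_0$ as in (3), $CV=\Phi_n$. In terms of that paper's signal coefficients $a_{hk}$ and work coefficients $c_{hk}$, rule (4) reads

$$
s^\circ_{hk}=\Big(1+\frac{v_0}{c_0}\sum_{i\le k}\frac{c_{hi}}{\sum_{\ell\ge i}a_{h\ell}}\Big)^{-1/2}.
$$

In its high-signal control, this gives survival $0.0874$ and $\Phi_3=0.013616$. The optimum is $0.013509$, and full verification gives $0.025784$.

Side information that leaves $w_k$ and $v_k$ unchanged leaves rule (4) unchanged. Applying Theorem 1 to the enlarged filtration shows that such information is worth at most a factor two.

For endpoint weighting with $\beta=1/2$, the norm $\|Z\|=\|\psi\|/2$ is known before verification. With fuel-metered steps and $\psi$ included in $\mathcal F_1$, the rule then needs no success forecast. It remains within a factor two of endpoint-weighted schedules whose strata reveal every runtime exactly.

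## 4 The exact value of the trace law

Say that a law has *clock range* $[\underline A,\rho\underline A]$ if $A_k$ lies in that interval almost surely on $\{d_k>0\}$, for every $k$. When the residual variance is constant until the endpoint, $\rho$ bounds the ratio of the largest total charge to the smallest.

Let $\varphi=(1+\sqrt5)/2$. For $1<\rho\le\varphi^2$, set

$$
\kappa(\rho)=\frac{(1+\sqrt\rho)^2}{4\sqrt\rho}.
$$

For $\rho>\varphi^2$, let $\kappa(\rho)$ be the unique $\kappa\in(\varphi^3/4,2)$ satisfying

$$
\log\rho=\log\frac{4\kappa+1}{2}+\int_{4/(4\kappa-1)}^{1+\sqrt{1-1/\kappa}}\frac{2\,du}{u^2-2u+2/\kappa}.\tag{5}
$$

**Theorem 4** (Bounded range). *For every $\rho>1$ there is a positive nondecreasing function $y$, depending only on $\rho$, with the following property. Under Assumption 1 and clock range $[\underline A,\rho\underline A]$, the schedule*

$$
s_k=\frac{y(A_0/\underline A)}{y(A_k/\underline A)}\,\mathbf 1\{v_k>0\}
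$$

*has $C(s)V(s)\le\kappa(\rho)\Gamma^2$. In particular, it gives $\Phi\le\kappa(\rho)\Phi^*$. As $\rho\to\infty$,*

$$
\kappa(\rho)=2-\frac{8\pi^2+o(1)}{\log^2\rho}.
$$

For the converse, an *$N$-record learner* receives $N$ independent complete records free of charge and then selects a procedure. Its ratio under a law is $\mathbb E\Phi/\Phi^*$, where the expectation is over these pilot records. An unfaithful selection has $\Phi=\infty$.

**Theorem 5** (Matching lower bound). *Fix $\rho>1$, $n\ge1$, $N\ge0$, and $r<\kappa(\rho)$. There is a finite family of laws with clock range $[1,\rho]$ on which every $N$-record learner has worst-case ratio greater than $r$. This holds even if the learner is given $v_0$ and the exact $m_k$ along each executed prefix.*

The minimax ratio is therefore exactly $\kappa(\rho)$ on a bounded range, and exactly two without one. For $\rho\le\varphi^2$ the function $y$ is constant, so never interrupting an unresolved program is minimax optimal.

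For scale, the source paper's program study has $c_0=0.02$ and maximum charge $1.02$. Take endpoint weighting, baseline $1/2$, constant score norm, and the criterion $CM$. The clock range is then $\rho=51$, and (5) gives $1.40<\kappa(51)<1.41$. One fixed schedule is within $41\%$ of the best schedule for every joint law of runtime and reward.

## 5 Inexact forecasts and limits

In practice $m_k$ must be estimated. Let $\widehat\mu_k$ be arbitrary imputations as in (1). Let $\widehat v_k\ge0$ be adapted and positive wherever $w_k>0$. Define

$$
z_k=\Big(\sum_{j\le k}\frac{w_j}{\widehat v_j}\Big)^{1/2},\qquad z_{-1}=0,\qquad
\delta_k=z_k-z_{k-1},\qquad \widehat s_k=\frac{z_0}{z_k}.
$$

The average of (1) under $\widehat s$ is faithful however poor the forecasts are. Write $e_0=v_0$ and $e_k=\mathbb E[\|Z-\widehat\mu_k\|^2\mid\mathcal F_k]$ for $k\ge1$, and put

$$
\varepsilon=\frac{\mathbb E\sum_k\max\{|v_k-\widehat v_k|,\ e_k-\widehat v_k\}\,\delta_k}{\mathbb E\sum_k\widehat v_k\delta_k}.
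$$

This is an average relative error with weights $\widehat v_k\delta_k=w_k/(z_k+z_{k-1})$. Up to a common scale, these weights are within a factor two of the expected executed work $w_k\widehat s_k$.

**Theorem 6** (Forecast error). *If $\varepsilon<1$, this procedure satisfies*

$$
\Phi\le\frac{2(1+\varepsilon)}{(1-\varepsilon)^2}\,\Phi^*.
$$

*Separately, if $\alpha_-v_k\le\widehat v_k\le\alpha_+v_k$ and $e_k\le\alpha v_k$ for all $k$, with positive constants, then $\Phi\le2\alpha\sqrt{\alpha_+/\alpha_-}\,\Phi^*$.*

For a success forecast $\widehat m_k\in(0,1)$, take $\widehat\mu_k=\psi(\widehat m_k-\beta)$ and $\widehat v_k=\|\psi\|^2\widehat m_k(1-\widehat m_k)$. Both errors in the numerator of $\varepsilon$ are then at most $\|\psi\|^2|m_k-\widehat m_k|$ for $k\ge1$.

**The squared mean can be omitted.** The term $\|\gamma\|^2$ causes the source paper's third-record requirement. The choice $\widehat v_0=\sqrt n\,\mathbb E\|Z\|^2$ avoids it and is within a factor $\sqrt n$ of $v_0$. With the other forecasts exact, Theorem 6 gives ratio $2n^{1/4}$. The source paper's guarantee for ignoring this term is a factor $n$ within its schedule class.

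**Runtime knowledge cannot replace the forecast.** The two unknowns in the introduction play different roles.

**Proposition 7** (Known runtimes, unknown success probabilities). *Fix $K\ge2$, $n\ge1$, $N\ge0$, and $r<\sum_{j=2}^K1/j$. There is a finite family of one-prompt laws with unit steps, a common $v_0$, and a common joint law of program and runtime, on which every $N$-record learner without success forecasts has worst-case ratio greater than $r$.*

## 6 Relation to prior work

Estimator (1) is an augmented inverse-probability estimator (Robins et al., 1994) and a randomized telescope (Rhee & Glynn, 2015; Beatson & Adams, 2019). The efficiency of conditional-mean augmentation is classical. Proposition 2 is a sequential analogue of the bound of Godambe & Joshi (1965), proved here to cover interleaved traces. Zou et al. (2026) use $m(1-m)$ as a measure of remaining variation when allocating rollouts.

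The closest truncation results are those of Kahalé (2020), for deterministic profiles. His Theorem 3.1 computes the optimum from the full profile. His Proposition 2.6 gives a harmonic schedule that is optimal up to a logarithmic factor, which motivates the harmonic weights in our proof of Proposition 7. His Proposition 2.5 takes survival proportional to the square root of current residual variance divided by cumulative cost. That rule agrees with (4) for constant residuals. Appendix A.3 shows that its direct extension to random residuals has unbounded ratio.

Ma & Tzamos (2023) extend ski rental to a supermartingale purchase price, using the accumulated reciprocal price as a clock. Their objective is an additive stopping cost, without an unbiasedness constraint. Abernethy et al. (2015) use inverse-square-root random prices to buy data and prove order-optimal regret in an at-cost model. In that model a rejected offer is free, whereas an interrupted verification is charged.

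| Component | Earlier result | Result here |
|---|---|---|
| Explicit schedule | Optimum from a full profile, or logarithmic loss | Factor two from current residuals |
| Comparator | Fixed survival sequences | All faithful batch procedures |
| Role of records | Two or three for unbiased allocation feedback | Exact minimax ratio for any fixed number of pilots |
| Reward model | Possibly nonconvex allocation problem | Closed form with a forecast-error bound |

## 7 Discussion

Once the current success probability and one scale are available, all remaining knowledge of the trace law is worth at most a factor two. This reduces approximate allocation to outcome prediction, and prediction errors affect only efficiency.

The results concern a frozen policy and criterion (2). They give no rate for learning the forecasts and do not rank training trajectories. The proposed schedules do not enforce a prescribed survival floor, and the comparators cannot fork a trace. Theorem 5 uses many more prompts than pilot records, so it does not preclude learning a fixed small problem to optimality.

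## A The square-root rule

### A.1 Two identities

Assumption 1 gives $d_k\ge0$ and $v_j=\mathbb E[\sum_{k\ge j}d_k\mid\mathcal F_j]$. For every nonnegative adapted $f$, Tonelli's theorem therefore yields

$$
\mathbb E\sum_jv_jf_j=\mathbb E\sum_kd_k\sum_{j\le k}f_j.\tag{6}
$$

A nonnegative supermartingale stays at zero after reaching it. Hence $d_k>0$ implies $v_0,\dots,v_k>0$ almost surely.

For a positive schedule, put $\xi_k=I_k/s_k$. Summation by parts gives

$$
g-Z=\sum_{k=1}^K(Z-\widehat\mu_k)(\xi_k-\xi_{k-1}).
$$

Conditional on the trace, $\mathbb E\xi_k=1$ and $\mathbb E\xi_j\xi_k=1/s_j$ for $j\le k$. The increments of $\xi$ are thus centered and orthogonal, with variances $1/s_k-1/s_{k-1}$. It follows that the average of $n$ independent copies is faithful and has

$$
\Phi=C(s)\,\mathbb E\sum_{k=0}^Ke_k\Big(\frac1{s_k}-\frac1{s_{k-1}}\Big),\qquad \frac1{s_{-1}}:=0,\tag{7}
$$

with $e_k$ as in Section 5.

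If $\widehat\mu=\mu$, then $e=v$, and (6) turns (7) into $C(s)V(s)$. In this case all increments of $\mu$ vanish once $v_k=0$. Stopping there changes neither $g$ nor $V$, so the identity also covers the schedules in Theorems 1 and 4.

### A.2 Proof of Theorem 1

Set $A_{-1}=0$. Since $w_j\ge v_j(A_j-A_{j-1})$, identity (6) gives

$$
C(s)\ge\mathbb E\sum_kd_k\sum_{j\le k}s_j(A_j-A_{j-1}),\tag{8}
$$

with equality if $s_j=0$ wherever $v_j=0$. Because $s$ is nonincreasing, the inner sum is at least $s_kA_k$. If $V(s)<\infty$, Cauchy–Schwarz gives

$$
C(s)V(s)\ge\Big(\mathbb E\sum_kd_ks_kA_k\Big)\Big(\mathbb E\sum_k\frac{d_k}{s_k}\Big)\ge\Gamma^2.
$$

If $V(s)=\infty$, the bound holds because $C(s)\ge c_0$. Taking $s\equiv1$ shows that $\Gamma$ is finite.

For rule (4), $V(s^\circ)=\Gamma/\sqrt{A_0}$. Also,

$$
\sum_{j=0}^k\frac{A_j-A_{j-1}}{\sqrt{A_j}}\le\sqrt{A_0}+\int_{A_0}^{A_k}\frac{dt}{\sqrt t}=2\sqrt{A_k}-\sqrt{A_0}.
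$$

Equality holds in (8), and $\mathbb E\sum_kd_k=v_0$. Hence $C(s^\circ)\le\sqrt{A_0}\,(2\Gamma-v_0\sqrt{A_0})$. Multiply by $V(s^\circ)$ and use $v_0\sqrt{A_0}=\sqrt{c_0v_0}$. ∎

### A.3 Why the clock must accumulate

Let $\Lambda=\sum_{j=1}^{K+1}1/j$ and $p=\Lambda^{-1/2}$. Take nested events $E_1\supset\dots\supset E_K$ with $\Pr(E_k)=p/(k+1)$, and their natural filtration. Set $w_0=v_0=1$, and for $1\le k\le K$ set $w_k=\mathbf 1_{E_k}$ and $v_k=(k+1)\mathbf 1_{E_k}$.

Then $d_0=1-p$, $\mathbb Ed_K=p$, and all other $d_k$ vanish. On $E_K$ the clock reaches $\Lambda$, so $\Gamma\le2$ and rule (4) has product at most $8$.

The local rule $s_k=(v_k/\sum_{j\le k}w_j)^{1/2}$ never interrupts a running trace. Its product is $1+p(\Lambda-1)\ge\sqrt\Lambda$, which is unbounded in $K$.

## B Adaptive batch procedures

*Proof of Proposition 2.* Let $I_{ik}$ indicate execution of step $k$ of record $i$. Let $\mathcal H_{ik}$ be generated by the procedure's random seed, all other complete traces, and $\mathcal F_{ik}$.

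The run up to its request for step $(i,k)$, or up to termination if there is no such request, is determined by $\mathcal H_{ik}$. Thus $I_{ik}$ and $(1-I_{ik})G$ are $\mathcal H_{ik}$-measurable. By independence, $s_{ik}=\mathbb E[I_{ik}\mid\text{trace }i]$ is $\mathcal F_{ik}$-measurable. It is nonincreasing in $k$ and equals one at $k=0$. This proves that $s_i$ is a schedule and gives the charge identity.

For the second claim, assume $\mathbb E\|G\|^2<\infty$. Put $\Delta_{ik}=\mu_{i,k+1}-\mu_{ik}$, so that $\mathbb E[\Delta_{ik}\mid\mathcal H_{ik}]=0$. For $L\ge1$, define

$$
f_{ik}=\min\{L,1/s_{ik}\},\qquad X_{ik}=f_{ik}I_{ik}\Delta_{ik},\qquad X=\sum_{i,k}X_{ik}.
$$

The $X_{ik}$ are centered and pairwise orthogonal. To see orthogonality, split a cross term according to which step is executed first. The variable $X_{j\ell}$, restricted to the event that $(j,\ell)$ is executed before any request for $(i,k)$, is $\mathcal H_{ik}$-measurable. Its inner product with $X_{ik}$ therefore has mean zero. The other order is symmetric. Consequently,

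$$
\mathbb E\|X\|^2=\sum_{i,k}\mathbb E[f_{ik}^2s_{ik}\|\Delta_{ik}\|^2]\le\sum_{i,k}\mathbb E[f_{ik}\|\Delta_{ik}\|^2].
$$

Measurability of $(1-I_{ik})G$, followed by faithfulness, gives

$$
\mathbb E\langle nG,X_{ik}\rangle=\mathbb E\langle nG,f_{ik}\Delta_{ik}\rangle
=\mathbb E\Big\langle\sum_jZ_j,f_{ik}\Delta_{ik}\Big\rangle=\mathbb E[f_{ik}\|\Delta_{ik}\|^2].
$$

Therefore

$$
\mathbb E\|nG-n\gamma\|^2\ge2\,\mathbb E\langle nG,X\rangle-\mathbb E\|X\|^2\ge\sum_{i,k}\mathbb E[f_{ik}\|\Delta_{ik}\|^2].
$$

Let $L\to\infty$ and add $n^2\|\gamma\|^2$ to both sides. Under (3), $d_k=\mathbb E[\|\Delta_k\|^2\mid\mathcal F_k]$ for $k\ge1$, and $d_0=\mathbb E\|\Delta_0\|^2+n\|\gamma\|^2$. The resulting inequality is $n^2\mathbb E\|G\|^2\ge\sum_iV(s_i)$. ∎

## C The exact ratio

### C.1 An extremal profile and charge law

**Lemma 8.** *The constant $\kappa=\kappa(\rho)$ is well defined and has the asymptotic form in Theorem 4. There are a bounded, positive, nondecreasing function $y$ on $(0,\infty)$ and a random variable $D\in[1,\rho]$ such that, with $S(t)=\int_0^t dx/y(x)$:*

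*(a) $y(t)+S(t)/\kappa\le2\sqrt t$ for all $t\in[1,\rho]$;*

*(b) $\mathbb E\int_0^Ds(t)\,dt\ge\kappa\,\mathbb E[y(D)^2s(D)]$ for every nonincreasing $s\ge0$;*

*(c) $\mathbb Ey(D)=\mathbb E\sqrt D$.*

*Proof.* **Small range.** Let $q=\sqrt\rho\le\varphi$ and $y\equiv2q/(1+q)$. The left side of (a) is $2(q+t)/(1+q)$. This is the chord of $2\sqrt t$ between $1$ and $\rho$, so (a) follows from concavity.

Give $D$ mass $q/(1+q)$ at $1$ and the remaining mass at $\rho$. Then (c) holds. Since $\kappa y^2=q$, the left side of (b) minus the right side is at least

$$
s(1)+(q-1)s(\rho)-\frac{q\,[q\,s(1)+s(\rho)]}{1+q}=\frac{1+q-q^2}{1+q}\,[s(1)-s(\rho)]\ge0 .
$$

**Large range: the constant.** For $\kappa\in[\varphi^3/4,2)$, write

$$
u_0=1+\sqrt{1-1/\kappa},\qquad u_1=\frac4{4\kappa-1},\qquad P(u)=(u-1)^2+\frac2\kappa-1>0.
$$

At $\kappa=\varphi^3/4$, both endpoints equal $\sqrt5-1$, and the right side of (5) is $\log\varphi^2$. As $\kappa$ increases, the logarithmic term, the interval $[u_1,u_0]$, and the integrand all increase continuously.

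As $\kappa\to2$, the endpoints stay on opposite sides of $1$ and bounded away from it. The right side of (5) is then $2\pi(2/\kappa-1)^{-1/2}+O(1)$. This proves existence, uniqueness, and $2-\kappa\sim8\pi^2/\log^2\rho$.

**Large range: the profile.** Let $u(t)$ solve

$$
t\,u'(t)=-\frac{P(u)}{2u},\qquad u(1)=u_0 .
$$

It decreases to $u_1$ at a time $t_1$ given by

$$
\log t_1=\int_{u_1}^{u_0}\frac{2u\,du}{P(u)}=\log\frac{P(u_0)}{P(u_1)}+\int_{u_1}^{u_0}\frac{2\,du}{P(u)}.
$$

Here $P(u_0)=1/\kappa$ and $P(u_1)=2(4\kappa+1)/[\kappa(4\kappa-1)^2]$. Comparing with (5) gives $\sqrt{\rho/t_1}=(4\kappa+1)/(4\kappa-1)$.

Define $y(t)=u(t)\sqrt t$ on $[1,t_1]$ and extend it continuously by constants on both sides. With $y_1=y(t_1)$, the last identity gives

$$
\sqrt\rho+\sqrt{t_1}=2\kappa y_1,\qquad \sqrt\rho-\sqrt{t_1}=y_1/2,\qquad \rho-t_1=\kappa y_1^2.\tag{9}
$$

On $(1,t_1)$, the differential equation becomes $y'=t^{-1/2}-1/(\kappa y)$. This is positive because $\kappa u\ge\kappa u_1>1$. Since $u_0+1/(\kappa u_0)=2$, equality holds in (a) at $t=1$. Both sides of (a) have derivative $t^{-1/2}$, so equality persists on $[1,t_1]$.

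On $[t_1,\rho]$, the left side of (a) is affine with slope $1/(\kappa y_1)$. By (9), it is the chord of $2\sqrt t$. This proves (a), with equality on $[1,t_1]\cup\{\rho\}$.

**Large range: the law.** Give $D$ an atom of mass $1/(\kappa u_0^2)<1$ at $1$, hazard rate $1/(\kappa y(t)^2)$ on $(1,t_1)$, and all remaining mass at $\rho$. Write $\overline F(t)=\Pr(D>t)$. For nonincreasing $s\ge0$,

$$
\mathbb E\int_0^Ds\ \ge\ s(1)+\int_1^{t_1}\overline F(t)s(t)\,dt+\overline F(t_1)(\rho-t_1)s(\rho)=\kappa\,\mathbb E[y(D)^2s(D)],
$$

where the last term uses (9). This proves (b).

Equality holds for $s=1/y$, so $\mathbb ES(D)=\kappa\,\mathbb Ey(D)$. Since (a) is an equality on the support of $D$, taking its expectation gives (c). ∎

### C.2 Proof of Theorem 4

Put $\tau_k=A_k/\underline A$. Equality holds in (8) for the stated schedule. Since $1/y$ is nonincreasing,

$$
C(s)\le\underline A\,y(\tau_0)\,\mathbb E\sum_kd_kS(\tau_k),\qquad
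V(s)=\frac1{y(\tau_0)}\,\mathbb E\sum_kd_ky(\tau_k).
$$

The arithmetic–geometric mean inequality and Lemma 8(a) give

$$
C(s)V(s)\le\frac{\kappa\underline A}{4}\Big(\mathbb E\sum_kd_k\big[y(\tau_k)+S(\tau_k)/\kappa\big]\Big)^2\le\kappa\Gamma^2.\qquad∎
$$

### C.3 Proof of Theorem 5

**The family.** Take $y$ and $D$ from Lemma 8. Fix $c_0\in(0,1)$ and a finite grid in $[1,\rho]$ containing both endpoints. Step $0$ costs $c_0$, and each later step raises the cumulative charge to the next grid point.

Draw a table $D_1,\dots,D_H$ of independent copies of $D$, and round each entry up to a grid point $D'_x$. Given the table, a record has a uniform prompt $x\in[H]$ and reaches its endpoint at total charge $D'_x$. Only finitely many trace laws arise.

The policy has two equally likely actions with scores $\pm2$. The reward is an independent fair coin and $\beta=1/2$, so $Z=\pm1$ and $\gamma=0$. A prefix reveals only whether the endpoint has occurred. Under every table, $v_0=1$, and $m_k=1/2$ and $v_k=1$ while the program runs. The forecasts therefore reveal nothing about the table. Moreover, $d_k$ is the indicator of the endpoint step, where $A_k=D'_x\in[1,\rho]$.

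**The informed procedure.** Knowing the table, verify prompt $x$ completely with probability $(D'_x)^{-1/2}$ and skip it otherwise. With $\bar z=H^{-1}\sum_x\sqrt{D'_x}$, endpoint weighting gives

$$
\Phi^*\le(c_0+\bar z)\bar z.\tag{10}
$$

**The learner.** Condition on the pilot records and on the at most $N$ table entries they involve. The selected procedure is now fixed, and the other entries remain independent copies of $D$. Let $x_i$ be the prompt of record $i$, and let $O_i$ indicate that its endpoint is reached. Define three functions of the table:

$$
\mathsf C=\frac1n\mathbb E[\text{total charge}],\qquad
\mathsf L=\frac1n\sum_i\mathbb E[y(D_{x_i})^2O_i],\qquad
\bar y=\frac1H\sum_xy(D_x).
$$

If the procedure is faithful, Proposition 2 and Cauchy–Schwarz give

$$
\Phi\ge\bar y^{\,2}\,\mathsf C/\mathsf L.\tag{11}
$$

Otherwise $\Phi=\infty$ and (11) still holds.

Now average over the table. With probability at least $1-(N+n)/H$, the prompt $x_i$ appears in no pilot and in no other batch record. On that event, condition on the seed, the other records, and the prompt and action of record $i$. The entry $D_{x_i}$ still has the law of $D$.

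Let $\ell$ be the charge the procedure would spend on record $i$ if its endpoint were at $\rho$. The actual charge is $\min\{\ell,D'_{x_i}\}\ge\min\{\ell,D_{x_i}\}$. Since $\ell$ is $c_0$ or a grid point, $O_i=\mathbf 1\{D_{x_i}\le\ell\}$. Lemma 8(b), applied to $s=\mathbf 1_{(0,\ell]}$, therefore yields

$$
\mathbb E\mathsf C\ge\kappa\,\mathbb E\mathsf L-O(1/H).
$$

Changing one table entry changes $\mathsf C$ and $\mathsf L$ by $O(1/H)$, because its prompt occurs in the batch with probability at most $n/H$. The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of its squared maximal coordinate changes. Both variances are thus $O(1/H)$.

Since $\mathsf C\ge c_0$, it follows that $\mathsf C/\mathsf L\ge\kappa-o_P(1)$ as $H\to\infty$. By Lemma 8(c), $\bar y\to\mathbb E\sqrt D$ in probability. Hence (11) gives

$$
\Phi\ge\kappa(\mathbb E\sqrt D)^2-o_P(1),
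$$

uniformly over learners and pilot values.

Choose $r'$ with $r<r'<\kappa$. Make $c_0$ small and the grid fine enough that the limit of the right side of (10) is below $\kappa(\mathbb E\sqrt D)^2/r'$. Then $\Phi/\Phi^*\ge r'$ with probability tending to one. For large $H$, the ratio averaged over tables and pilots exceeds $r$. Some table therefore has $\mathbb E\Phi/\Phi^*>r$. ∎

## D Inexact and missing forecasts

### D.1 Proof of Theorem 6

Let $W=\mathbb E\sum_k\widehat v_k\delta_k$, which is positive and finite. Since $w_k=\widehat v_k\delta_k(z_k+z_{k-1})$, we have $w_k/z_k\le2\widehat v_k\delta_k$. Equation (7) gives

$$
\Phi=\Big(\mathbb E\sum_k\frac{w_k}{z_k}\Big)\Big(\mathbb E\sum_ke_k\delta_k\Big)\le2(1+\varepsilon)W^2.\tag{12}
$$

It remains to bound $\Gamma$ from below. Put $r_j=(1-\widehat v_j/v_j)_+$ when $v_j>0$, and $r_j=0$ otherwise. On $\{d_k>0\}$, every $v_j$ with $j\le k$ is positive, so

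$$
A_k\ge\sum_{j\le k}(1-r_j)(z_j^2-z_{j-1}^2)\ge z_k^2-2z_k\sum_{j\le k}r_j\delta_j.
$$

Using $\sqrt{A_k}\ge\min\{z_k,A_k/z_k\}$, we obtain

$$
\sqrt{A_k}\ge\sum_{j\le k}\delta_j-2\sum_{j\le k}r_j\delta_j .
$$

Multiply by $d_k$, sum, and apply (6) to each term. Both terms are finite because $\mathbb E\sum_jv_j\delta_j\le(1+\varepsilon)W$. Thus

$$
\Gamma\ge\mathbb E\sum_j\big[v_j-2(v_j-\widehat v_j)_+\big]\delta_j
=\mathbb E\sum_j\big[\widehat v_j-|v_j-\widehat v_j|\big]\delta_j\ge(1-\varepsilon)W.
$$

Together with (12) and $\Phi^*\ge\Gamma^2$, this proves the first claim.

Under the uniform bounds, $w_k>0$ implies $v_k>0$, and $A_k/\alpha_+\le z_k^2\le A_k/\alpha_-$. By Appendix A.2, the first factor in (12) is at most $2\sqrt{\alpha_+}\,\Gamma$. By (6), the second is at most $\alpha\,\mathbb E\sum_kd_kz_k\le\alpha\Gamma/\sqrt{\alpha_-}$. This proves the second claim. ∎

### D.2 Proof of Proposition 7

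Take $c_0=1$, unit verification steps, equally likely scores $\pm1$, and $\beta=0$. Independently of the score, the runtime equals each of $1,\dots,K-1$ with probability $\eta$, and equals $K$ otherwise. Under law $P_j$, for $1\le j<K$, the program passes exactly when its runtime is $j$.

All these laws have $\gamma=0$ and $v_0=\eta$. Stopping after step $j$ determines $Z$ under $P_j$, so $\Phi_j^*\le(j+1)\eta$. All limits below are as $\eta\to0$ and are uniform over procedures.

With probability $1-o(1)$, every pilot has runtime $K$. On this event the pilots have the same distribution under every $P_j$. Fix such pilots and the selected procedure. Let $\sigma_k$ be the expected fraction of records receiving step $k$ when the whole batch has runtime $K$. These numbers do not depend on $j$, and $\Sigma=\sum_{k=0}^K\sigma_k\ge1$.

Under $P_j$, the expected charge per record is at least $(1-o(1))\Sigma$. The expected fraction of records receiving step $j$ is at most $\sigma_j+nK\eta$. Also $d_j=(1+o(1))\eta$ on an event of probability $1-o(1)$. Proposition 2 and Cauchy–Schwarz give

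$$
\frac{\Phi_j}{\Phi_j^*}\ge\frac{(1-o(1))\,\Sigma}{(j+1)(\sigma_j+nK\eta)}.
$$

Let $\Lambda=\sum_{j=1}^{K-1}1/(j+1)$. Averaging with weights $1/[\Lambda(j+1)]$ and applying Cauchy–Schwarz again,

$$
\sum_{j=1}^{K-1}\frac{1}{\Lambda(j+1)}\,\frac{\Phi_j}{\Phi_j^*}
\ge\frac{(1-o(1))\,\Sigma\,\Lambda}{\sum_{j=1}^{K-1}(\sigma_j+nK\eta)}\ge(1-o(1))\Lambda .
$$

Finally, average over the pilots. For small enough $\eta$, some $j$ has $\mathbb E\Phi_j/\Phi_j^*>r$. ∎
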